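\documentclass[10pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{rem}[equation]{Remark}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{corol}[equation]{Corollary}

\title{A short proof of the quantitative isoperimetric\\ inequality for a biharmonic Steklov problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent
{\bf Abstract:}
We give an elementary proof of the theorem of Buoso and Provenzano that the ball maximizes the fundamental tone of a biharmonic Steklov problem among domains of given measure, with a remainder quadratic in the Fraenkel asymmetry. The proof uses one reflection, two applications of the Divergence Theorem and a comparison of volume integrals. It needs no separation of variables and no special functions, quotes no isoperimetric inequality, and gives a slightly better constant.

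\vspace{11pt}

\noindent
{\bf Keywords:} biharmonic operator, Steklov eigenvalues, isoperimetric inequality, Fraenkel asymmetry, reflections.

\vspace{6pt}
\noindent
{\bf 2020 Mathematics Subject Classification:} Primary 35P15; Secondary 35J40, 49R05, 74K20.

\section{Introduction}

Fix $N\ge2$ and $\tau>0$, and let $\Omega\subset\mathbb R^N$ be bounded, open and connected, with boundary of class $C^1$ and outer unit normal $\nu$. Buoso and Provenzano \cite{bp} introduced the eigenvalue problem
\begin{equation}\label{problem}
\left\{\begin{array}{ll}
\Delta^2u-\tau\Delta u=0, & {\rm in}\ \Omega,\\
\frac{\partial^2u}{\partial\nu^2}=0, & {\rm on}\ \partial\Omega,\\
\tau\frac{\partial u}{\partial\nu}-{\rm div}_{\partial\Omega}\big(D^2u.\nu\big)-\frac{\partial\Delta u}{\partial\nu}=\lambda u, & {\rm on}\ \partial\Omega,
\end{array}\right.
\end{equation}
as a model for a free plate under tension which carries all of its mass on its edge. Counted with multiplicity, the eigenvalues are
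$$
0=\lambda_1(\Omega)<\lambda_2(\Omega)\le\lambda_3(\Omega)\le\cdots,
$$
and $\lambda_2(\Omega)$ is called the fundamental tone. The main result of that paper, \cite[Theorem 5.18]{bp}, is the estimate
\begin{equation}\label{BP}
\lambda_2(\Omega)\le\lambda_2(\Omega^*)\left(1-\delta_N\mathcal A(\Omega)^2\right),
\qquad \delta_N:=\frac{N+1}{8N}\left(\sqrt[N]{2}-1\right),
\end{equation}
where $\Omega^*$ is a ball of measure $|\Omega|$ and
$$
\mathcal A(\Omega):=\inf\left\{\frac{|\Omega\triangle B|}{|\Omega|}\,:\,B\ \text{a ball},\ |B|=|\Omega|\right\}
$$
is the Fraenkel asymmetry.

Inequalities of this kind go back to Weinstock \cite{weinstock} and Brock \cite{brock}, who treated the Steklov problem for the Laplacian. Brock's proof rests on a weighted isoperimetric inequality from \cite{bbmp}, which Brasco, De Philippis and Ruffini \cite{bdr} made quantitative (see also the survey \cite{bd}). As for problem (\ref{problem}), the exponent $2$ in (\ref{BP}) is shown to be sharp in \cite{bcp}. Chasman and Langford \cite{cl} recover the inequality $\lambda_2(\Omega)\le\lambda_2(\Omega^*)$ for smooth domains from a theorem on the Robin plate, proved by means of Bessel functions. We refer to \cite{lm} for plates with non-zero Poisson ratio, and to \cite{xw} for other upper bounds.

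The proof of (\ref{BP}) in \cite{bp} has three ingredients. The first and longest is the computation of $\lambda_2(\Omega^*)$. All the eigenvalues of the ball are expressed through ultraspherical modified Bessel functions, and are then ordered using recurrence relations and a monotonicity argument adapted from Chasman \cite{chasman}. The other two ingredients are quoted: the variational principle of Hile and Xu \cite{hx} for sums of reciprocals of eigenvalues, and the quantitative inequality of \cite{bdr}.

Our purpose is to prove (\ref{BP}) directly from the definition of $\lambda_2$. The main simplification concerns the ball, where we solve no differential equation. Subtracting from an eigenfunction its mirror image makes it odd, and for odd functions one integration by parts gives the sharp bound. Neither spherical harmonics nor the Steklov spectrum of the Laplacian are needed. On a general domain, the remainder term comes from the fact that centered balls minimize $\int_E|x|\,dx$ at fixed measure, applied to $E=\Omega\cup\Omega^*$ and to $E=\Omega\cap\Omega^*$.

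Several of the ideas have precedents. Odd Steklov eigenfunctions of the Laplacian on symmetric domains are estimated along chords in \cite{dmpp}, and Lemma \ref{odd} below is an integrated form of the same one-dimensional inequality. Adding up the Rayleigh inequalities of the coordinate functions is standard (see e.g., \cite[\S 5]{bd} and \cite{xw}). The vector field $|x|x$ is the calibration of \cite{bdr}, and the comparison of radial integrals is the one used by Weinberger \cite{weinberger}. Finally, passing to the union and the intersection is a condensed form of the comparison with annuli in \cite{bdr} and \cite{fj}.

Section \ref{sec:2} fixes the variational setting. Section \ref{sec:3} contains the whole proof. Section \ref{sec:4} records two further consequences of the argument.

\section{The weak formulation}
\label{sec:2}

A number $\lambda$ is an eigenvalue of (\ref{problem}), with eigenfunction $u\in H^2(\Omega)\setminus\{0\}$, if
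\begin{equation}\label{weak}
\int_\Omega D^2u:D^2\varphi+\tau\nabla u\cdot\nabla\varphi\,dx=\lambda\int_{\partial\Omega}u\varphi\,d\sigma,\qquad\forall\varphi\in H^2(\Omega).
\end{equation}
As usual for a problem with a compact trace operator, the first positive eigenvalue is
\begin{equation}\label{rayleigh}
\lambda_2(\Omega)=\min\frac{\int_\Omega|D^2u|^2+\tau|\nabla u|^2\,dx}{\int_{\partial\Omega}u^2\,d\sigma},
\end{equation}
where $u$ ranges over the functions in $H^2(\Omega)$ whose trace is non-zero and has mean zero on $\partial\Omega$. The minimizers are exactly the corresponding eigenfunctions. The proof of (\ref{BP}) uses nothing else about problem (\ref{problem}).

\section{Reflections of the ball. The quantitative inequality}
\label{sec:3}

In this section $B$ is the ball of radius $R$ centered at the origin.

\subsection{The fundamental tone of the ball}

We begin with a trace inequality.

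\begin{lem}\label{odd}
If $v\in H^1(B)$ is odd in the variable $x_1$, then
$$
\frac1R\int_{\partial B}v^2\,d\sigma\le\int_B(\partial_1v)^2\,dx.
$$
Equality holds for $v=x_1$.
\end{lem}

\begin{proof}
Approximating $v$ in $H^1(B)$ by smooth functions and taking their odd parts, we may assume that $v\in C^\infty(\overline B)$. Since $v$ vanishes for $x_1=0$, we can write $v=x_1w$ with $w\in C^\infty(\overline B)$. On $\partial B$ we have $\nu_1=x_1/R$, so the Divergence Theorem gives
$$
\frac1R\int_{\partial B}v^2\,d\sigma=\int_{\partial B}x_1w^2\nu_1\,d\sigma=\int_B\big(w^2+2x_1w\,\partial_1w\big)dx\le\int_B(w+x_1\partial_1w)^2\,dx.
$$
The last integrand is $(\partial_1v)^2$, and equality holds if $w=1$.
\end{proof}

\begin{thm}\label{ball}
The fundamental tone of $B$ is $\lambda_2(B)=\tau/R$.
\end{thm}

\begin{proof}
Let $u$ be an eigenfunction for $\lambda_2(B)$. Its trace is not constant, hence it is not invariant under the orthogonal group. This group is generated by the reflections in hyperplanes through the origin, so for one such reflection $S$ the function $v:=u-u\circ S$ has non-zero trace. We choose the axes so that $S$ is the reflection in $\{x_1=0\}$. Then $v$ is odd in $x_1$. It also solves (\ref{weak}) with $\lambda=\lambda_2(B)$, because (\ref{weak}) is linear and invariant under $S$. Taking $\varphi=v$ and using Lemma \ref{odd}, we get
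\begin{equation}\label{chain}
\lambda_2(B)\int_{\partial B}v^2\,d\sigma=\int_B|D^2v|^2+\tau|\nabla v|^2\,dx\ge\frac\tau R\int_{\partial B}v^2\,d\sigma.
\end{equation}
Thus $\lambda_2(B)\ge\tau/R$. The trial function $x_1$ in (\ref{rayleigh}) gives the opposite inequality.
\end{proof}

\subsection{The isoperimetric inequality}

Since $(1+1/N)^N\ge2$, we have $\sqrt[N]{2}-1\le1/N$, that is, $\delta_N\le\frac{N+1}{8N^2}$. Therefore (\ref{BP}) is contained in the next theorem.

\begin{thm}\label{main}
Let $N\ge2$ and $\tau>0$. Every bounded domain $\Omega\subset\mathbb R^N$ of class $C^1$ satisfies
$$
\lambda_2(\Omega)\le\lambda_2(\Omega^*)\left(1-\frac{N+1}{8N^2}\,\mathcal A(\Omega)^2\right).
$$
\end{thm}

\begin{proof}
We place the origin at the barycenter of $\partial\Omega$ and choose $R$ so that $|B|=|\Omega|$. For a bounded measurable set $E$ let
$$
m(E):=\frac{N+1}{NR|B|}\int_E|x|\,dx,
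$$
so that $m(B)=1$.

Each coordinate function is admissible in (\ref{rayleigh}), whence $\tau|B|\ge\lambda_2(\Omega)\int_{\partial\Omega}x_i^2\,d\sigma$. We sum over $i$ and apply the Divergence Theorem to the $C^1$ field $|x|x$:
\begin{equation}\label{div}
\frac{N\tau|B|}{\lambda_2(\Omega)}\ge\int_{\partial\Omega}|x|^2\,d\sigma\ge\int_{\partial\Omega}|x|\,x\cdot\nu\,d\sigma=(N+1)\int_\Omega|x|\,dx.
\end{equation}
Dividing by $NR|B|$ and using Theorem \ref{ball}, we obtain
\begin{equation}\label{ratio}
\frac{\lambda_2(B)}{\lambda_2(\Omega)}\ge m(\Omega).
\end{equation}

If $E^*$ is the centered ball of measure $|E|$ and $r$ is its radius, then $(\chi_E-\chi_{E^*})(|x|-r)\ge0$ at every point. By integration,
$$
m(E)\ge m(E^*)=\left(\frac{|E|}{|B|}\right)^p,\qquad p:=1+\frac1N.
$$
We apply this to $\Omega\cup B$ and $\Omega\cap B$. Their measures are $(1+s)|B|$ and $(1-s)|B|$, where $s:=|\Omega\triangle B|/(2|B|)\in[0,1]$. Since $m$ is additive,
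\begin{equation}\label{union}
\begin{split}
m(\Omega)&=m(\Omega\cup B)+m(\Omega\cap B)-m(B)\\
&\ge(1+s)^p+(1-s)^p-1\ \ge\ 1+\frac{N+1}{N^2}\,s^2.
\end{split}
\end{equation}
The last step is the binomial series: the odd powers of $s$ cancel, the even ones have positive coefficients because $1<p<2$, and the coefficient of $s^2$ is $p(p-1)=(N+1)/N^2$.

The number $y:=(N+1)s^2/N^2$ lies in $[0,1]$. Hence (\ref{ratio}), (\ref{union}) and $2s\ge\mathcal A(\Omega)$ give
\[
\frac{\lambda_2(\Omega)}{\lambda_2(B)}\le\frac1{1+y}\le1-\frac y2\le1-\frac{N+1}{8N^2}\,\mathcal A(\Omega)^2.\qedhere
\]
\end{proof}

\begin{corol}
Every bounded domain $\Omega$ of class $C^1$ satisfies $\lambda_2(\Omega)\le\lambda_2(\Omega^*)$, with equality only if $\Omega$ is a ball.
\end{corol}

\begin{proof}
Equality forces $s=0$ in the previous proof. The open sets $\Omega$ and $B$ then have the same closure, and being of class $C^1$ they coincide.
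\end{proof}

\begin{rem}
The proof of Theorem \ref{ball} also identifies the fundamental modes, found in \cite[Theorem 5.12]{bp}. The non-zero linear functions attain the minimum (\ref{rayleigh}) on $B$. If the eigenspace were larger, we could take $u$, and hence $v$, orthogonal in $L^2(\partial B)$ to all affine functions. But (\ref{chain}) is an equality, so $D^2v=0$. Thus $v$ would be affine and orthogonal to itself, although its trace is non-zero.
\end{rem}

\section{Concluding remarks}
\label{sec:4}

The proof in \cite{bp} passes through a bound for the sum of the reciprocals of the first $N$ positive eigenvalues. This bound also follows from the computation above, after a well-known choice of axes. We keep the origin and the radius $R$ as in the proof of Theorem \ref{main}. Let $u_j$ be eigenfunctions for $\lambda_j(\Omega)$, orthonormal in $L^2(\partial\Omega)$, and let $b_j:=\int_{\partial\Omega}x\,u_j\,d\sigma\in\mathbb R^N$, so that $b_1=0$. For $i=N,N-1,\dots,1$ in turn, we choose a unit vector $e_i$ orthogonal to the $N-1$ vectors $b_2,\dots,b_i,e_{i+1},\dots,e_N$. Then $x\cdot e_i$ is orthogonal to $u_1,\dots,u_i$ in $L^2(\partial\Omega)$, and the Rayleigh principle gives $\lambda_{i+1}(\Omega)\int_{\partial\Omega}(x\cdot e_i)^2d\sigma\le\tau|\Omega|$. By (\ref{div}) and (\ref{union}),
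$$
\sum_{j=2}^{N+1}\frac1{\lambda_j(\Omega)}\ge\frac1{\tau|\Omega|}\int_{\partial\Omega}|x|^2\,d\sigma\ge\frac{NR}{\tau}\left(1+\frac{N+1}{4N^2}\,\mathcal A(\Omega)^2\right).
$$

We have used only three properties of the quadratic form $|D^2u|^2$: it is non-negative, it is invariant under isometries, and it vanishes on affine functions. The bending energy $(1-\kappa)|D^2u|^2+\kappa(\Delta u)^2$ of a plate with Poisson ratio $-1/(N-1)<\kappa<1$ has the same properties. Hence Theorems \ref{ball} and \ref{main} hold for such plates with the same proofs, and this includes \cite[Theorem 1.1]{lm}.

\end{document}
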